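# Are Dense Predicates Always Hard on Satisfiable Instances?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a domain of size $d$, a clause on two variables rejects a fraction $d^{-2}$ of its inputs, and for such clauses the random assignment can be beaten. Engebretsen and Guruswami exhibited predicates that reject as little, or less, and are approximation resistant even on satisfiable instances. We prove that high density by itself forces this hardness. Every predicate that rejects a positive fraction of at most $(32d)^{-50}$ of its inputs is approximation resistant on satisfiable instances, *whatever its arity*. As usual, constraints may be applied to translates of the variables. To our knowledge, a bound independent of the arity was previously known only with imperfect completeness, even for Boolean predicates.

For fixed arity and all sufficiently large $d$ we find the exact threshold: every non-trivial predicate that rejects at most a fraction $d^{-2}$ is either a two-variable clause or approximation resistant on satisfiable instances. Our reductions start from the recent theorem that 2-to-1 games are **NP**-hard with perfect completeness.

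## 1 Introduction

Håstad [9] showed that for many constraint satisfaction problems (CSPs) it is **NP**-hard to improve on a random assignment. Such problems are called *approximation resistant*. Engebretsen and Guruswami [6] searched for the border of this phenomenon over domains of size $d$. They conjectured that Max E2-Sat($d$), whose constraints reject a fraction $d^{-2}$ of their inputs, lies on the easy side, and Håstad [10] confirmed this. They also proved that two of its neighbors are resistant, even on satisfiable instances. One is Not-All-Equal on three variables over $\mathbf Z_d$, $d\ge3$, which rejects the same fraction. The other is Max E$k$-Sat($d$), $k\geq3$, which rejects less.

These results suggest that the form of the predicate may be irrelevant. Is *every* predicate that rejects sufficiently few inputs hard, and is the two-variable clause the last easy one?

For almost satisfiable instances there is a general theory. Austrin and Mossel [3] proved resistance for every predicate that supports a pairwise independent distribution with uniform marginals. They assumed the Unique Games Conjecture, which has since been proved [18]. Austrin and Håstad [1] showed that all sufficiently dense predicates support such a distribution; density $32/33$ suffices in the Boolean case.

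This theory does not apply to satisfiable instances, as linear equations show. Hardness with perfect completeness has been obtained for particular predicates and their supersets [6, 9, 11, 12, 17, 22]. By averaging, a very dense predicate contains a translate of one of these, but that argument needs a rejected fraction that tends to zero with the arity. Braverman, Khot, Lifshitz and Minzer [4] give a general method for perfect completeness under the Rich 2-to-1 Games Conjecture. As far as we know that conjecture is open, and we do not assume it.

### 1.1 Formal definitions

The domain is a finite group $G$ of order $d\ge2$, not necessarily Abelian. We write $[k]=\{1,\dots,k\}$. A *predicate* is a set $P\subseteq G^k$, and $\delta(P)=1-|P|/d^k$ is the fraction it rejects. An instance of Max CSP($P$) is a list of constraints $(g_1y_1,\dots,g_ky_k)\in P$, where $y_1,\dots,y_k$ are distinct variables and $g_i\in G$. The terms $g_iy_i$ are the *literals*.

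A *pin* is a set $\{x\in G^k:x_i=a,\ x_j=b\}$ with $i\ne j$. A *two-variable clause* is the complement of a pin. Thus $P$ *implies* a two-variable clause when it is disjoint from some pin.

**Definition 1.** *A predicate $P\neq G^k$ is* approximation resistant on satisfiable instances *if, for every $\varepsilon>0$, it is **NP**-hard to tell satisfiable instances of Max CSP($P$) from instances where no assignment satisfies more than a fraction $1-\delta(P)+\varepsilon$ of the constraints.*

We prove a stronger property, the perfect completeness version of a notion from [2].

**Definition 2.** *A predicate $P$ is* useless on satisfiable instances *if, for every $\varepsilon>0$, there is a polynomial time reduction from 3-Sat to Max CSP($P$) as follows. Satisfiable formulas give satisfiable instances. Unsatisfiable formulas give instances in which, under every assignment, the tuple of literals of a random constraint is within statistical distance $\varepsilon$ of uniform on $G^k$.*

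In that case every $P'$ with $P\subseteq P'\ne G^k$ is approximation resistant on satisfiable instances.

### 1.2 Our results

**Arbitrary arity:** The main theorem assumes nothing about the predicate except its density.

**Theorem 1 (Main hardness result).** *For all $d\geq2$ and all $k$, every predicate $P\subseteq G^k$ with $\delta(P)\le(32d)^{-50}$ is useless on satisfiable instances.*

We have not optimized the exponent. The two-variable clause shows that it cannot be lowered below 2 unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

**Fixed arity:** Over large domains we classify all predicates that reject up to almost twice as much as a two-variable clause.

**Theorem 2.** *For every $k\ge3$ and $0<\varepsilon\le1$ there is a $d_0$ such that the following holds whenever $d\ge d_0$ and $P\subseteq G^k$ has $\delta(P)\le(2-\varepsilon)d^{-2}$. If $P$ implies no two-variable clause, then it is useless on satisfiable instances. If it implies one, then it is not, unless $\mathbf{NP}\subseteq\mathbf{BPP}$.*

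**Corollary 1.** *For every $k\geq3$ and all sufficiently large $d$, a predicate $P\subseteq G^k$ with $0<\delta(P)\le d^{-2}$ is either a two-variable clause or approximation resistant on satisfiable instances.*

**Methods:** Both theorems follow from a finite criterion for hardness, the existence of what we call a *design*. The PCP behind the criterion combines known ideas. O'Donnell and Wu [17] used games with bounded projections to obtain perfect completeness. Giving different provers different sides of several games goes back to Feige [8] and is central in Chan's work [5]. Smoothness is due to Khot [14]. Our soundness proof follows the noise-and-replacement method of Mossel [15], which Wenner [22] and Huang [12] combined with smoothness.

The new point in the criterion is that arbitrarily many coordinates may share one prover, provided that their joint distribution is uniform. The number of games then need not grow with $k$. The main work is to make these joint distributions *exactly* uniform inside an arbitrary dense predicate. We use duality and hypercontractivity, as in [1], together with a bound on negative moments of random restrictions.

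**Organization:** Section 2 defines designs, and Section 3 states the results that we quote. Section 4 turns a design into a PCP. Section 5 constructs the designs. Section 6 discusses what remains open. Two inequalities are proved in Appendix A.

## 2 Designs

Fix $m\geq1$ and sets $S_1,\dots,S_k\subseteq[m]$, not necessarily distinct. An *array* is a tuple $\phi=(\phi_1,\dots,\phi_k)$ of functions $\phi_i:\{0,1\}^{S_i}\to G$. Its individual entries are its *cells*. We write $\phi_{-i}$ for the array without $\phi_i$. For $z\in\{0,1\}^m$ put
$$\phi(z)=\bigl(\phi_1(z|_{S_1}),\dots,\phi_k(z|_{S_k})\bigr).$$
The array is *valid* if $\phi(z)\in P$ for all $z$. The *team* of a set $S$ is $J_S=\{i:S_i=S\}$. A *row* of this team is a tuple $(\phi_i(z))_{i\in J_S}$ with $z\in\{0,1\}^S$.

**Definition 3.** *A* design *for $P$ is a choice of $m,S_1,\dots,S_k$ and a distribution $\nu$ on valid arrays such that:*

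- *(D1) Each $\phi_i$ is a uniformly random function.*
- *(D2) Any two distinct cells are independent.*
- *(D3) Each row is uniformly distributed.*
- *(D4) For each $i$, the following graph is connected. Its vertices are the possible functions $\phi_i$, and two are adjacent if they occur with the same $\phi_{-i}$ in the support of $\nu$.*

**Theorem 3.** *Every predicate that has a design is useless on satisfiable instances.*

*Example 1.* Let $P$ be Not-All-Equal on three variables, with $d\ge3$. Let $\mu$ give weight $1/d$ to each of the three patterns with exactly two equal entries, and weight $1-3/d$ to the pattern with distinct entries, uniformly within each pattern. Then $\mu$ is pairwise independent.

Take $m=1$, $S_1=\emptyset$ and $S_2=S_3=\{1\}$. Draw $x_1$ uniformly, and then draw two independent copies of $(x_2,x_3)$ from $\mu$ given $x_1$. This gives (D1)–(D3). For (D4), the choice $\phi_2\equiv a$, $\phi_3\equiv b$ joins any two values $a\neq b$ of $\phi_1$. The choice $\phi_1=c$, $\phi_3\equiv c$ joins all $\phi_2\in(G\setminus\{c\})^2$, and these sets cover $G^2$ and intersect pairwise. The case of $\phi_3$ is symmetric.

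Thus Theorem 3 recovers the main hardness theorem of [6]. It also covers $\mathbf Z_2\times\mathbf Z_2$ and the higher powers of $\mathbf Z_2$, which were left open there.

## 3 PCPs and product spaces: Background

### 3.1 The 2-to-1 game

A *2-to-1 game* is a bipartite multigraph with sides $U,V$ and label sets $\Sigma_U,\Sigma_V$. Each edge $e=(u_e,v_e)$ carries a map $\pi_e:\Sigma_V\to\Sigma_U$ under which every label has exactly two preimages. A labeling satisfies $e$ if $\pi_e$ sends the label of $v_e$ to that of $u_e$. The *value* is the largest fraction of edges satisfied by a labeling.

**Theorem 4 ([19]).** *For every rational $\xi\in(0,1)$ there is a polynomial time reduction from 3-Sat to 2-to-1 games, with label sets depending only on $\xi$, that maps satisfiable formulas to games of value 1 and unsatisfiable formulas to games of value at most $\xi$.*

The corresponding theorem for 4-to-1 games is due to Fei, Minzer and Wang [7].

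### 3.2 The Efron–Stein decomposition

We use the following facts from [16, Chapters 8 and 10]. A real function on a finite product probability space has an orthogonal decomposition $f=\sum_\alpha f_\alpha$ over sets $\alpha$ of coordinates. The component $f_\alpha$ depends only on the coordinates in $\alpha$ and has mean zero in each of them. It is a signed sum of $2^{|\alpha|}$ conditional expectations of $f$. The *degree* of $f$ is the largest $|\alpha|$ with $f_\alpha\ne0$. The *influence* of a coordinate $\ell$ is $\sum_{\alpha\ni\ell}\|f_\alpha\|_2^2$. The noise operator $T_\lambda f=\sum_\alpha\lambda^{|\alpha|}f_\alpha$ is an averaging operator for $\lambda\in[0,1]$.

Suppose that every factor is uniform on at most $a$ points. The hypercontractive inequality says that
$$\|T_\lambda f\|_p\le\|f\|_2\qquad\text{if }p>2\text{ and }0\le\lambda\le(p-1)^{-1/2}a^{1/p-1/2}.\tag{1}$$
With $p=4$ and Hölder's inequality it gives
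$$\|f\|_2\le(3\sqrt a)^j\,\|f\|_1\qquad\text{if $f$ has degree at most }j.\tag{2}$$

### 3.3 The long $G$-code

The *long $G$-code* of a label $\ell\in L$ is the table $A:G^L\to G$ with $A(x)=x(\ell)$. A table is *folded* if $A(gx)=gA(x)$ for all $g\in G$. Folding is enforced by storing one variable for each orbit, so that every entry is a literal. If $A$ is folded and $x$ is uniform, then $A(x)$ is uniform.

## 4 Inapproximability from designs

Fix a design $\nu$ and put $N=2^m$. Conditions (D1)–(D3) are rational linear equations, so we may take $\nu$ rational without changing its support.

### 4.1 Intuition behind the construction

Each team acts as one prover. Team $S$ receives the $V$-side of the games in $S$ and the $U$-side of the other games. Two different teams therefore face each other in some game, and they cannot agree on labels when that game has small value.

The labels fall into blocks, and the verifier fills each block with a sample from $\nu$. By (D1), a single query does not reveal the blocks. By (D4), only the low degree parts of the tables matter. Condition (D2) takes care of blocks without influential labels. The members of one team can still agree on an influential label, but then they read a single row, which is uniform by (D3).

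### 4.2 The verifier

A *question* $q$ is an $n$-tuple of vertices of the game, and $L(q)$ is the product of their label sets. We choose $n>m$ so that $m/(n-m)\le\xi$.

> The proof contains a folded table $A_{i,q}:G^{L(q)}\to G$ for each $i\in[k]$ and each question $q$.
>
> 1. Select independent uniform edges $e_1,\dots,e_n$, and uniformly random distinct positions $t_1,\dots,t_m\in[n]$.
> 2. For $S\subseteq[m]$, let $q_S$ have $u_{e_t}$ at the positions $t=t_j$ with $j\notin S$, and $v_{e_t}$ at all other positions $t$.
> 3. Call the elements of $L(q_\emptyset)$ *blocks*. The block $w(\ell)$ of $\ell\in L(q_S)$ is obtained by applying $\pi_{e_{t_j}}$ at position $t_j$ for each $j\in S$. Let $z(\ell)\in\{0,1\}^S$ record which of the two preimages, in a fixed order, $\ell$ has at these positions.
> 4. Independently for each block $w$, draw an array $\phi^w$ from $\nu$.
> 5. Define $x_i\in G^{L(q_{S_i})}$ by $x_i(\ell)=\phi_i^{w(\ell)}(z(\ell))$.
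> 6. Accept if $\bigl(A_{i,q_{S_i}}(x_i)\bigr)_{i\in[k]}\in P$.

**Figure 1.** The PCP obtained from a design $\nu$ for $P$.

The map $\ell\mapsto(w(\ell),z(\ell))$ is a bijection, so $x_i$ is simply the list of all the $\phi_i^w$. Enumerating the random choices, with multiplicities, gives a polynomial size instance of Max CSP($P$). The $k$ queries go to different tables, hence to distinct variables.

**Lemma 1.** *The verifier in Fig. 1 has perfect completeness.*

*Proof.* Take a labeling that satisfies all edges, and let every table be the long code of the label of its question. The labels of the questions $q_S$ lie in one block $w$, and their $z$-values are the restrictions of one $z\in\{0,1\}^m$. The verifier reads $\phi^w(z)$, which is in $P$. ∎

**Lemma 2.** *Suppose that the game has value at most $\xi$. For each $S$ and $q$, fix a list of at most $M$ labels from $L(q)$. Say that a* collision *occurs if some block contains the labels of two distinct pairs $(S,\ell)$, $(S',\ell')$, where $\ell$ is listed for $(S,q_S)$ and $\ell'$ for $(S',q_{S'})$. Then:*

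*(a) Given $q_S$, two fixed distinct labels in $L(q_S)$ share a block with probability at most $\xi$.*

*(b) A collision has probability at most $N^2M^2\xi$.*

*Proof.* For (a), fix a position where the labels differ. They can share a block only if it is one of the $t_j$ with $j\in S$. Given $q_S$, these positions are uniformly distributed among at least $n-m$ positions.

For (b), the pairs with $S=S'$ are covered by (a). Otherwise we may assume that there is a $j\in S\setminus S'$. Fix all positions and all edges except $e=e_{t_j}$. Then $q_S$ is determined by $v_e$, and $q_{S'}$ by $u_e$. Label each vertex by entry $t_j$ of a random member of its list. If the lists collide, then $e$ is satisfied with probability at least $M^{-2}$. Hence they collide with probability at most $M^2\xi$. Sum over $(S,S')$. ∎

### 4.3 Proof of Theorem 3

Suppose that the game has value at most $\xi$. Fix the tables and a tuple $b\in G^k$. Let $f_i$ be the indicator of $A_{i,q_{S_i}}=b_i$; it has mean $1/d$. It suffices to show that $\mathrm E\prod_if_i(x_i)$ is arbitrarily close to $d^{-k}$ when $\xi$ is small. We use parameters $\gamma\in(0,1)$ and $0<\tau'\le\tau$.

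**Adding noise.** Put $\tilde f_i=T_{1-\gamma}f_i$ and $g_i=T_{1-\gamma}\tilde f_i$, the coordinates being the labels. These functions take values in $[0,1]$ and have mean $1/d$.

There is a $\rho<1$, depending only on $\nu$, such that
$$\|\mathrm E_\nu[h(\phi_i)\mid\phi_{-i}]\|_2\le\rho\|h\|_2$$
for every $i$ and every $h$ of mean zero. Indeed, if the norm is preserved, then $h(\phi_i)$ is determined by $\phi_{-i}$, so $h$ is constant by (D4). Compactness now gives $\rho$.

Group the components of $f_i-g_i$ by the set $B$ of blocks that $\alpha$ meets. Each is the corresponding component of $f_i$ times a factor in $[0,2\gamma N|B|]$. Since the blocks are independent, conditioning on $(x_j)_{j\ne i}$ keeps the groups orthogonal and multiplies the norm of group $B$ by at most $\rho^{|B|}$. Also $|B|\rho^{|B|}\le1/(1-\rho)$. Replacing one factor at a time gives
$$\Bigl|\mathrm E\prod_if_i(x_i)-\mathrm E\prod_ig_i(x_i)\Bigr|\le\frac{2k\gamma N}{1-\rho}.\tag{3}$$

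**Influences.** We have $\sum_\alpha|\alpha|^2\|(\tilde f_i)_\alpha\|_2^2\le\gamma^{-2}$. Let $I_i(w)$ be the sum of $\|(\tilde f_i)_\alpha\|_2^2$ over the $\alpha$ that contain a label in block $w$. Let $I_i'(w)$ be the sum over those that contain at least two. Since $\tilde f_i$ is determined by $i$ and $q_{S_i}$, Lemma 2(a) gives the second of the bounds
$$\sum_wI_i(w)\le\gamma^{-2},\qquad\mathrm E\sum_wI_i'(w)\le\xi\gamma^{-2}.\tag{4}$$

List a label for $(S,q_S)$ if it has influence at least $\tau'$ on some $\tilde f_i$ with $i\in J_S$. The lists have size at most $M=k/(\tau'\gamma^2)$. Call a block *heavy* if it contains a label of influence at least $\tau$ on some $\tilde f_i$, and *light* otherwise. There are at most $k/(\tau\gamma^2)$ heavy blocks.

Fix the edges and positions. One block at a time, replace $\nu$ by the uniform distribution on all arrays. By (D1), each $x_i$ is uniform at every stage. At the end the $x_i$ are independent, and $\mathrm E\prod_ig_i(x_i)=d^{-k}$. We bound the change at each step.

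**Light blocks.** Write $g_i=a_i+h_i$, where $a_i$ is the average of $g_i$ over block $w$. Then $0\le a_i\le1$ and $|h_i|\le1$. Expand $\prod_i(a_i+h_i)$. By (D1), terms with at most one factor $h_i$ have the same expectation before and after the replacement.

A term with exactly two factors $h_i,h_j$ has expectation zero afterwards. To bound it before, write $h_i=h_i'+h_i''$, where $h_i'$ collects the components with exactly one label in $w$. When the other blocks are fixed, $h_i'$ is a sum of mean zero functions of single cells. So $h_i'h_j'$ contributes zero by (D2). The rest is at most
$$\|h_i''\|_2\|h_j\|_2+\|h_i'\|_2\|h_j''\|_2\le\sqrt{I_i'(w)I_j(w)}+\sqrt{I_i(w)I_j'(w)}.$$
By (4) and Cauchy–Schwarz, the expected total over all blocks and pairs is at most $k^2\sqrt\xi\,\gamma^{-2}$.

By (1) there is a $p\in(2,3]$, depending only on $\gamma$ and $d$, with $\|h_i\|_p^2\le I_i(w)$. In a light block $I_i(w)\le N\tau$. A term with three or more factors $h_i$ therefore has absolute expectation at most
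$$\sum_i\mathrm E|h_i|^3\le\sum_i\mathrm E|h_i|^p\le(N\tau)^{p/2-1}\sum_iI_i(w).$$
These terms contribute at most $2^{k+1}k(N\tau)^{p/2-1}\gamma^{-2}$ in total.

**Heavy blocks.** Suppose that there is no collision. Then a heavy block $w$ contains exactly one listed pair $(S,\ell)$. Let $\bar g_i$ be the average of $g_i$ over all its labels in $w$, except that $\ell$ is retained when $i\in J_S$. Then $\|g_i-\bar g_i\|_2^2\le N\tau'$. The product $\prod_i\bar g_i$ depends on block $w$ only through one row, so by (D3) the replacement does not affect its expectation. The change for this block is thus at most $2k\sqrt{N\tau'}$.

**Conclusion.** Adding these bounds to (3) and to the probability of a collision, we get
$$\Bigl|\mathrm E\prod_if_i(x_i)-d^{-k}\Bigr|\le\frac{2k\gamma N}{1-\rho}+\frac{2^{k+1}k(N\tau)^{p/2-1}}{\gamma^2}+\frac{2k^2\sqrt{N\tau'}}{\tau\gamma^2}+\frac{k^2\sqrt\xi}{\gamma^2}+N^2M^2\xi.$$
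Nothing here depends on the size of the label sets. Choosing $\gamma,\tau,\tau',\xi$ in this order makes the right side arbitrarily small. Theorem 4 and Lemma 1 complete the proof. ∎

## 5 Constructing designs

In this section probabilities and norms refer to the uniform distribution unless another is named.

### 5.1 Correcting the marginals

Fix $S_1,\dots,S_k$. Let $\mathcal F$ be the space spanned by the real functions of one $\phi_i$, of two cells, or of one row. Conditions (D1)–(D3) say that $\nu(\Phi)=\mathrm E\Phi$ for all $\Phi\in\mathcal F$.

We first place a measure $\nu'$ by hand, to cover the local configurations that are hard to extend to valid arrays. The remaining mass goes on a large set $\Omega$ of valid arrays, and is found by duality. Given $\nu'$ and $\Omega$, call $\Phi\in\mathcal F$ *neutral* if it vanishes on $\Omega$ and $\nu'(\Phi)=\mathrm E\Phi$.

**Lemma 3.** *Let $\Omega$ be a set of valid arrays and $\nu'$ a non-negative measure on valid arrays. Then $P$ has a design if the following conditions hold.*

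*(a) Every $\Phi\in\mathcal F$ differs by a neutral function from some $\Psi$ with*
$$\mathrm E\bigl[|\Psi|1_{\Omega^c}\bigr]\le\tfrac15\|\Psi\|_1\qquad\text{and}\qquad|\nu'(\Psi)|\le\tfrac15\|\Psi\|_1.$$

*(b) For every $i$ there is a $\phi_{-i}$ all of whose extensions lie in $\Omega$.*

*Proof.* The functional $L(\Phi)=\mathrm E[\Phi1_{\Omega^c}]-\nu'(\Phi)$ vanishes on neutral functions. By (a),
$$|L(\Phi)|=|L(\Psi)|\le\tfrac25\|\Psi\|_1\le\tfrac12\mathrm E\bigl[|\Psi|1_\Omega\bigr]=\tfrac12\mathrm E\bigl[|\Phi|1_\Omega\bigr].$$
The Hahn–Banach theorem gives a function $\psi$ with $|\psi|\le1/2$ and $L(\Phi)=\mathrm E[\Phi\psi1_\Omega]$ on $\mathcal F$. Let $\nu$ be $\nu'$ plus the measure with density $(1+\psi)1_\Omega$. Then $\nu(\Phi)=\mathrm E\Phi$ on $\mathcal F$, which contains the constants. The support of $\nu$ contains $\Omega$, so (b) gives (D4). ∎

### 5.2 Case I: Fixed arity and large domains

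*Proof of Theorem 2.* Suppose first that $P$ misses a pin. A satisfiable instance then yields a satisfiable instance of Max E2-Sat($d$). Håstad's randomized algorithm [10] has expected ratio $1-d^{-2}+c/(d^4\log d)$ for that problem, where $c>0$ is absolute. It thus finds assignments under which the literals are far from uniform. Uselessness would therefore put 3-Sat in **BPP**.

Now suppose that $P$ meets every pin. Take $m=k$ and $S_i=[k]\setminus\{i\}$. The cells are the $n=k2^{k-1}$ edges of the $k$-cube. The function $\phi_i$ labels the edges in direction $i$, and $\phi(z)$ lists the labels at the vertex $z$. Rows are single cells. Put $\beta=4^{-n}2^{-k}/10$. Implied constants depend only on $k$.

**Covering the difficult pins.** Call a pin *difficult* if $P$ rejects more than a fraction $\beta$ of it. There are at most $k^2/\beta$ such pins. We construct a set $X\subseteq P$ of size $O(1)$ that meets every difficult pin, and in which no two members agree in two coordinates.

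Distinct pins intersect in measure at most $d^{-3}$. Hence, when $d>3/\varepsilon$, at most one pin has accepted fraction below $\varepsilon/3$. If there is one, start $X$ with any accepted point in it. Then go through the difficult pins that $X$ does not yet meet. A random point of such a pin is accepted with probability at least $\varepsilon/3$. It agrees with a given member of $X$ in two coordinates with probability at most $k/d$, since one agreement must be outside the pinned coordinates. For large $d$ we can therefore add a suitable point.

Call a pin *exceptional* if it meets $X$; it then contains exactly one member of $X$. Let $P_0$ be $P$ with the exceptional pins removed. The event $x\notin P_0$ has probability

- $O(d^{-2})$ unconditionally;
- $O(1/d)$ given any one coordinate;
- at most $\beta+O(1/d)$ given a pin that is not exceptional.

**The measure.** Let $\Omega$ consist of the arrays with $\phi(z)\in P_0$ for all $z$. A random $\phi_{-i}$ has an extension outside $\Omega$ with probability at most $2^kd\cdot O(d^{-2})$. This proves condition (b) of Lemma 3.

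For a vertex $z$ and $x\in X$, let $\nu_{z,x}$ be uniform on the arrays with $\phi(z)=x$ and $\phi(z')\in P_0$ for all $z'\ne z$. Two vertices share at most one edge, so given the first requirement the second has probability at least $1/2$. Put $\nu'=d^{-2}\sum_{z,x}\nu_{z,x}$.

A *window* is either a pair of edges or the set of all edges in one direction. A value of a window is *exceptional* if the window consists of two edges at one vertex and the value specifies an exceptional pin. Such a value has $\nu'$-measure exactly $d^{-2}$ and never occurs in $\Omega$. Its indicator is therefore neutral. Every other value $y$ of a window satisfies
$$\Pr[\Omega^c\mid y]\le2^k\beta+O(1/d),\qquad\nu'(y)\le O(1/d)\Pr[y].\tag{5}$$
The first bound follows from the list above. For the second, $\nu_{z,x}(y)$ is zero if the window has two edges at $z$, and it is at most $2d\Pr[y]$ otherwise.

**Condition (a).** Given $\Phi$, consider all sums $\Psi=\sum_W\Psi_W$ of functions of windows such that $\Phi-\Psi$ is neutral. Choose one that minimizes $B=\sum_W\|\Psi_W\|_1$. By minimality, every $\Psi_W$ vanishes on exceptional values. The Efron–Stein decomposition of $\Psi$ over the cells gives another such sum, so $B\le4^n\|\Psi\|_1$. By (5),
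$$\mathrm E\bigl[|\Psi|1_{\Omega^c}\bigr]\le\bigl(\tfrac1{10}+O(1/d)\bigr)\|\Psi\|_1,\qquad|\nu'(\Psi)|\le O(1/d)\|\Psi\|_1.$$
For large $d$, Lemma 3 and Theorem 3 apply. ∎

Corollary 1 follows with $\varepsilon=1$, since a predicate that misses a pin and has $\delta(P)\le d^{-2}$ is the complement of that pin.

### 5.3 Case II: Arbitrary arity

An array in Case I must satisfy $2^k$ constraints. To prove Theorem 1 we use a number of teams that depends only on $d$. The teams may then be arbitrarily large, and (D3) demands that *every* assignment to a team extend to an accepted input. We show that a random partition has this property in a strong quantitative form.

For $f:G^k\to[0,\infty)$ and $J\subseteq[k]$, let $\mathrm E_Jf=\mathrm E[f\mid x_J]$. Write $\|f\|_{-2}=(\mathrm Ef^{-2})^{-1/2}$, with the value 0 if $f$ vanishes somewhere.

**Lemma 4.** *Let $q\ge2$, and let $J$ contain each coordinate independently with probability $\theta\le\min\{1/(qd),\,1/(250d)\}$. Then for every $f\ge0$, with the expectations on the left taken over $J$,*
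$$\mathrm E\,\|\mathrm E_Jf\|_q^2\le\mathrm Ef^2\qquad\text{and}\qquad\mathrm E\,\|\mathrm E_Jf\|_{-2}^{1/2}\ge\mathrm Ef^{1/2}.$$

The second inequality is a robust relative of Pajor's form of the Sauer–Shelah lemma [20], by which a dense subset of the Boolean cube shatters most sets of coordinates. Norms of conditional expectations on random sets also appear in Samorodnitsky's work [21].

**Lemma 5.** *Let $Y_1,\dots,Y_k$ be independent with finite ranges, and let $H=\sum_ih_i(Y_i)$, where each summand has mean zero. If $\beta>0$ and an event $B$ satisfies $\Pr[B]\le\beta^2$ and $\Pr[B\mid Y_i]\le\beta/2$ for all $i$, then $\mathrm E[|H|1_B]\le4\beta\|H\|_1$.*

This is an estimate of the type studied by Johnson and Schechtman [13]. Both lemmas are proved in Appendix A.

### 5.4 Proof of Theorem 1

Choose $D=2^s$ with $16d\le D<32d$. Then $D\ge32$ and $\delta=\delta(P)\le D^{-50}$. Let $m=4s$, split $[m]$ into $s$ quadruples, and let $\mathcal S$ be the family of sets that contain exactly one element of each quadruple. All the $S_i$ will come from $\mathcal S$. There are thus $D^2$ teams, $D$ cells in each $\phi_i$, $D^3$ rows, and $D^4$ tuples $\phi(z)$. Teams may be empty.

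**Step 1: The teams.** Choose the $S_i$ independently and uniformly from $\mathcal S$. Write $x_S$ for the restriction of $x\in G^k$ to $J_S$, and put
$$W_S(y)=\Pr[x\in P\mid x_S=y].$$
Apply Lemma 4 with $\theta=D^{-2}$ and $q=D$, first to $1-1_P$ and then to $1_P$. The sum
$$\sum_{S\in\mathcal S}\Bigl(\|1-W_S\|_D^2+\bigl(1-\|W_S\|_{-2}^{1/2}\bigr)\Bigr)$$
has non-negative terms and expectation at most $2D^2\delta$. We can therefore fix the teams so that, for all $S$,
$$\|1-W_S\|_D\le D^{-23}\qquad\text{and}\qquad\mathrm EW_S^{-2}\le2.$$
In particular $W_S$ never vanishes.

Call a value $y$ *exceptional* for $S$ if $1-W_S(y)>D^{-10}$, and let $\mathcal E_S$ be the set of these values. Markov's inequality gives $\Pr[\mathcal E_S]\le D^{-13D}$. By Cauchy–Schwarz,
$$\kappa:=\sum_S\mathrm E\bigl[1_{\mathcal E_S}/W_S\bigr]\le D^2\sqrt{2D^{-13D}}\le D^{-6D}.\tag{6}$$

Let $\Omega$ be the set of valid arrays with no exceptional row, and put $b=2D^{-46}$. For every non-exceptional value $y$ of a row, union bounds give
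$$\Pr[\Omega^c]\le D^4\delta+D^{3-13D}\le b,\qquad\Pr[\Omega^c\mid y]\le D^4D^{-10}+b\le2D^{-6}.\tag{7}$$
Each tuple $\phi(z)$ and each row contains at most one cell of $\phi_i$. So a random $\phi_{-i}$ has an extension outside $\Omega$ with probability at most $db<1$. This proves condition (b) of Lemma 3, and also that
$$\Pr[\Omega^c\mid\phi_i]\le db\le\sqrt b/2.\tag{8}$$

**Step 2: Covering the exceptional values.** For functions $t_S$ with values in $[0,1]$, supported on $\mathcal E_S$, define on $G^k$
$$\sigma(x)=1_P(x)\sum_S\frac{t_S(x_S)}{W_S(x_S)}.$$
Then $\mathrm E[\sigma\mid x_S=y]=t_S(y)+(Kt)_S(y)$, where
$$(Kt)_S(y)=\sum_{S'\ne S}\mathrm E\Bigl[1_P(x)\frac{t_{S'}(x_{S'})}{W_{S'}(x_{S'})}\Bigm|x_S=y\Bigr].$$
The operator $K$ preserves non-negativity. Since $x_{S'}$ is independent of $x_S$, it has norm at most $\kappa$ in the maximum norm. Hence $t\mapsto1-Kt$, restricted to the exceptional values, is a contraction of the allowed families $t$ into themselves. Take its fixed point. Then
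$$\mathrm E[\sigma\mid x_S=y]=1\ \text{ for }y\in\mathcal E_S,\qquad\mathrm E[\sigma\mid x_S=y]\le\kappa\ \text{ for }y\notin\mathcal E_S.\tag{9}$$
Moreover,
$$\mathrm E\sigma\le\kappa,\qquad\mathrm E\sigma^2\le D^2\sum_S\mathrm E\bigl[1_P1_{\mathcal E_S}/W_S^2\bigr]=D^2\kappa.\tag{10}$$

**Step 3: The measure.** We place $\sigma$ on arrays in which every $\phi_i$ is constant, since for these one accepted input satisfies all the constraints. This biases each $\phi_i$ toward the constant functions. The bias is tiny, but it occurs for all $k$ coordinates at once, so we cancel it explicitly.

Let $\Gamma$ be the distribution in which the $\phi_i$ are independent uniform *constant* functions. We identify such arrays with points of $G^k$. Let $\Lambda$ be the distribution in which the $\phi_i$ are independent uniform *non-constant* functions. A uniform $\phi_i$ is a mixture of the two marginals, with weights $\omega=d^{1-D}$ and $1-\omega$.

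Every cell is uniform under both distributions, and hence so is every row and every tuple $\phi(z)$. The first union bound in (7) therefore gives $\Lambda(\Omega)\ge1/2$. Define
$$\nu'=\sigma\,\Gamma+M\,\Lambda(\,\cdot\mid\Omega),\qquad M=\frac{1-\omega}{\omega}\,\mathrm E\sigma.$$
This measure is supported on valid arrays and has total mass $\mathrm E\sigma/\omega\le D^{-5D}$. By (9), every function of one row that is supported on exceptional values is neutral. On the other values, the marginal of $\nu'$ on a row has density at most $\kappa+2M\le3D^{-5D}$.

**Step 4: Decomposing a test function.** It remains to verify condition (a) of Lemma 3. Group the Efron–Stein components, over the cells, of a function $\Psi\in\mathcal F$ as
$$\Psi=c+\sum_rF_r+H+Q.$$
Here $c$ is the mean, and $F_r$ collects the non-empty sets of cells inside row $r$. The function $H=\sum_ih_i(\phi_i)$ collects the sets of at least two cells inside one $\phi_i$. The function $Q=\sum_{i<j}Q_{ij}(\phi_i,\phi_j)$ collects the remaining pairs of cells.

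Adding a function of row $r$ changes only $c$ and $F_r$. Starting from any $\Phi\in\mathcal F$, replace each $F_r$ on the exceptional values by its average over the other values, and move its new mean into $c$. This changes $\Phi$ by a neutral function. In the resulting $\Psi$, *every $F_r$ vanishes on exceptional values*.

Scale so that $\|\Psi\|_1=1$, the case $\Psi=0$ being trivial. Then $|c|\le1$. Since $F_r=\mathrm E[\Psi\mid\text{row }r]-c$, we have $\|F_r\|_1\le2$. So $Z=H+Q$ satisfies $\|Z\|_1\le4D^3$.

Let $T$ be the operator that independently resamples each whole $\phi_i$ with probability $1/2$. It contracts $L^1$, and $TZ=H/2+Q/4$. Thus $H=4TZ-Z$, which gives $\|H\|_1\le20D^3$ and $\|Q\|_1\le24D^3$. Apply (2) to $Q$ with $a=d$, $j=2$, and to $H$ with $a=d^D$, $j=1$. We obtain
$$\|H\|_1\le D^4,\qquad\|Q\|_2\le D^5,\qquad\|Z\|_2\le3d^{D/2}D^4+D^5\le D^D.\tag{11}$$

**Step 5: The mass outside $\Omega$.** Use (7) for $c$ and the $F_r$. For $H$ use Lemma 5 with $\beta=\sqrt b$, as (7) and (8) allow. For $Q$ use Cauchy–Schwarz. Together with (11) this gives
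$$\mathrm E\bigl[|\Psi|1_{\Omega^c}\bigr]\le b+D^3\cdot2\cdot2D^{-6}+4\sqrt b\,D^4+\sqrt b\,D^5<\tfrac15.$$

**Step 6: The effect of $\nu'$.** By Step 3, the terms $c$ and $F_r$ contribute at most $(1+6D^3)D^{-5D}$ to $|\nu'(\Psi)|$.

Each $Q_{ij}$ is a sum of products of a mean zero function of one cell of $\phi_i$ and a mean zero function of one cell of $\phi_j$. So under both $\Gamma$ and $\Lambda$ it has mean zero in each of its two arguments. Also $\omega\,\mathrm E_\Gamma H+(1-\omega)\mathrm E_\Lambda H=\mathrm EH=0$. The choice of $M$ now gives
$$(\mathrm E\sigma)\,\mathrm E_\Gamma Z+M\,\mathrm E_\Lambda Z=0.\tag{12}$$

Under either distribution, the centered $h_i$ and the $Q_{ij}$ are mutually orthogonal, and the marginal of each $\phi_i$ has density at most $1/\omega$. Hence the variance of $Z$ is at most $\omega^{-2}\|Z\|_2^2$ under both. By (12), we may center $Z$ at $\mathrm E_\Gamma Z$ in the first part of $\nu'$ and at $\mathrm E_\Lambda Z$ in the second. Cauchy–Schwarz, (6), (10) and (11) then give
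$$|\nu'(Z)|\le(\|\sigma\|_2+2M)\,\omega^{-1}\|Z\|_2\le\bigl(D^{1-3D}+2D^{-5D}\bigr)D^{2D}\le2D^{1-D}.$$
Thus $|\nu'(\Psi)|<1/5$. Lemma 3 gives a design for $P$, and Theorem 3 completes the proof. ∎

## 6 The status of the threshold

For fixed arity and large domains, Corollary 1 places the threshold exactly at Max E2-Sat($d$). For unrestricted arity, we know only that the critical rejected fraction lies between $(32d)^{-50}$ and $d^{-2}$, the upper bound assuming $\mathbf{NP}\not\subseteq\mathbf{BPP}$.

In a design, each $\phi(z)$ has a pairwise independent distribution on $P$ with uniform marginals. Two examples show that no proof through such distributions can remove the restrictions in Theorem 2.

First, let $d\ge3$, and let $P$ reject the triples $(a,b,y)$ and $(a,b',y)$ with $y\ne c$, for fixed $a,c$ and $b\ne b'$. Then $\delta(P)<2d^{-2}$ and $P$ meets every pin. Pairwise independence would force $\Pr[x_1=a,\,x_3=c]\ge2d^{-2}$, a contradiction. This accounts for the constant 2.

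Second, let $P$ reject all of one pin except a single point $x^*$. Pairwise independence forces $x^*$ to have probability $d^{-2}$. Cantelli's inequality, applied to the number of coordinates that agree with $x^*$, bounds this probability by $1/(1+k(d-1))$. This is a contradiction when $k>d+1$, and it accounts for the dependence of $d_0$ on $k$.

Neither example affects the order of magnitude.

**Conjecture.** There is an absolute constant $c>0$ such that, for all $d$ and $k$, every predicate with $\delta(P)\le c\,d^{-2}$ is useless on satisfiable instances.

## A The inequalities used for arbitrary arity

*Proof of Lemma 4.* We first prove, for every $v:G\to[0,\infty)$, that
$$\theta\|v\|_q^2+(1-\theta)(\mathrm Ev)^2\le\mathrm Ev^2,\tag{13}$$
$$\theta\|v\|_{-2}^{1/2}+(1-\theta)(\mathrm Ev)^{1/2}\ge\mathrm Ev^{1/2}.\tag{14}$$
We may assume that $\mathrm Ev>0$.

For (13), put $h=v-\mathrm Ev$, $y_t=\mathrm Ev+th$ and $\psi(t)=\|y_t\|_q^2$. Then $\psi'(0)=0$. For $0\le t<1$, differentiating twice, dropping a non-positive term and applying Hölder's inequality gives the standard estimate
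$$\psi''(t)\le2(q-1)\|y_t\|_q^{2-q}\,\mathrm E\bigl[y_t^{q-2}h^2\bigr]\le2(q-1)\|h\|_q^2.$$
Since $\|h\|_q^2\le\|h\|_\infty^2\le d\operatorname{Var}v$, we get $\|v\|_q^2\le(\mathrm Ev)^2+qd\operatorname{Var}v$. As $\theta qd\le1$, this proves (13).

For (14), put $y=\sqrt v$, scale so that $\mathrm Ey=1$, and let $V=\operatorname{Var}y$. We need
$$\theta(\mathrm Ey^{-4})^{-1/4}+(1-\theta)\sqrt{1+V}\ge1.$$
We use $\sqrt{1+t}\ge1+0.4t$ for $t\in[0,1]$. If $V\ge1/(4d)$, the second term alone is at least $(1-\theta)(1+1/(10d))\ge1$. Otherwise $|y-1|\le\sqrt{dV}\le1/2$ everywhere, and Taylor's theorem gives
$$y^{-4}\le1-4(y-1)+640(y-1)^2.$$
Thus $(\mathrm Ey^{-4})^{-1/4}\ge1-160V$. Since $\theta\le1/500$, we have $160\theta\le0.4(1-\theta)$, and (14) follows.

Now use induction on $k$, the case $k=0$ being trivial. Fix $J'=J\setminus\{1\}$, and let $f^a$ be the restriction of $f$ to $x_1=a$. Put $v(a)=\|\mathrm E_{J'}f^a\|_q$. If $1\in J$, then $\|\mathrm E_Jf\|_q=\|v\|_q$. If $1\notin J$, then $\|\mathrm E_Jf\|_q\le\mathrm Ev$ by Minkowski's inequality. By (13), the average of $\|\mathrm E_Jf\|_q^2$ over these two cases is at most $\mathrm Ev^2$. Average over $J'$ and apply the induction hypothesis to each $f^a$.

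For the second inequality put $v(a)=\|\mathrm E_{J'}f^a\|_{-2}$. Then $\|\mathrm E_Jf\|_{-2}$ equals $\|v\|_{-2}$ if $1\in J$. It is at least $\mathrm Ev$ if $1\notin J$, by the reverse Minkowski inequality. Conclude in the same way from (14). ∎

*Proof of Lemma 5.* Put $Z=\operatorname{sign}(H)1_B$ and $e_i=\mathrm E[Z\mid Y_i]-\mathrm EZ$. Then
$$|e_i|\le\beta,\qquad\sum_i\|e_i\|_2^2\le\mathrm EZ^2\le\beta^2,\qquad\mathrm E\bigl[|H|1_B\bigr]=\sum_i\mathrm E[h_ie_i].$$
We construct a bounded function whose conditional expectations are the $e_i$. Let $M_0=0$, let $C_i$ be the event that $|M_j|\le2\beta$ for all $j<i$, and set
$$M_i=M_{i-1}+\frac{e_i1_{C_i}}{\Pr[C_i]}.$$

We claim that $\Pr[C_i]\ge1/2$ for all $i$. This is clear for $i=1$. If it holds up to $i$, then orthogonality of the increments gives
$$\mathrm EM_i^2=\sum_{j\le i}\frac{\|e_j\|_2^2}{\Pr[C_j]}\le2\beta^2.$$
The sequence stops moving once it leaves $[-2\beta,2\beta]$. Hence $C_{i+1}$ fails with probability $\Pr[|M_i|>2\beta]\le1/2$, which proves the claim. Each increment is therefore at most $2\beta$ in absolute value, and $|M_k|\le4\beta$.

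Given $Y_i$, the $i$-th increment has mean $e_i$, because $C_i$ depends only on earlier variables. Every other increment has conditional mean zero. Therefore $\mathrm E[M_k\mid Y_i]=e_i$, and
$$\mathrm E\bigl[|H|1_B\bigr]=\mathrm E[HM_k]\le4\beta\|H\|_1.\qquad∎$$
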